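# Least-squares Learning with Stale Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear policy evaluation from one trajectory of a Markov Decision Process when each sample keeps its own regression target, computed from some earlier parameter. In the unified view of Geist and Scherrer, LSPE(λ) recomputes all targets at every step and FPKF(λ) never recomputes any. We ask what happens under the other schedules, and give three sharp answers. For a schedule fixed in advance, we characterize stability by a spectral condition, off-policy and with traces of possibly infinite variance. Every such schedule converges when LSPE(λ) is stable, and the conjecture of Geist and Scherrer on FPKF(λ) is settled as a special case. A schedule that depends on the data can diverge even on-policy. The threshold is set by the maximal projection constant of Banach space theory, and it is $\gamma=3/4$ for two features and no trace. Finally, when the λ-Bellman operator has modulus $\beta\ge 1/2$, the critical number of target computations per sample for the square-root rate is exactly $1/(4\beta(1-\beta))$.

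## 1. Introduction

We consider the estimation of a value function by repeated linear regression on bootstrapped targets. Geist and Scherrer (2013) showed that several algorithms follow one pattern: at step $i$, regress on the λ-returns of the samples $j\le i$, these returns being computed with some parameter $\xi$. The choice $\xi=\theta_{i-1}$ gives LSPE(λ). The choice $\xi=\theta_{j-1}$ gives FPKF(λ), their extension of the fixed-point Kalman filter of Choi and Van Roy (2006).

These are two members of a large family, $\xi=\theta_{\tau(i,j)}$, where the *schedule* $\tau$ says how stale the target of sample $j$ is at step $i$. Other members appear whenever targets are stored and refreshed from time to time, as in the cache of Daley and Amato (2019) or in Reanalyse (Schrittwieser et al., 2021). The first aim of this article is to determine which schedules converge. The second is to determine how much recomputation is needed to converge quickly. Table 1 summarizes the answers. There, $M$ is the matrix of the projected Bellman operator, $\mathrm{sr}$ is the spectral radius and $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$.

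| Schedule | Earlier work | This article |
|---|---|---|
| LSPE(λ) | converges if $\mathrm{sr}(M)<1$ (Nedić and Bertsekas, 2003; Yu, 2010) | it is the least stable fixed schedule |
| FPKF(λ) | converges on-policy for $\lambda=0$ (Choi and Van Roy, 2006) | stable iff all eigenvalues of $M$ have real part $<1$ |
| any fixed schedule | | exact spectral criterion (Theorem 1) |
| data-dependent, on-policy | criterion for deterministic linear iterations (Chazan and Miranker, 1969) | threshold $\beta=1/\Lambda_p$ with $p$ features (Theorem 2) |
| $K$ computations per sample, on-policy | slow rates of $1/i$ step sizes (Szepesvári, 1997) | optimal exponent up to $1/2$, for all $K$ (Theorem 3) |

*Table 1: Known and new results. $\Lambda_p$ is the maximal projection constant in dimension $p$.*

To our knowledge, per-sample schedules have not been analyzed before. Work on target networks (Fellows et al., 2023; Wu et al., 2025) gives the same stale parameter to all samples. Work on delayed stochastic approximation (Adibi et al., 2024) absorbs the delays with small steps. Work on random delays (Moga and Dubois, 1996) iterates a fixed matrix. Here the steps need not be small, the delays are arbitrary, and each sample is reused with parameters that it helped to produce.

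Section 2 defines the pattern. Section 3 treats fixed schedules, Section 4 data-dependent ones and Section 5 those with a budget. Section 6 concludes. The longer proofs are in the appendices.

## 2. Background

We consider a finite Markov Decision Process with discount factor $\gamma\in(0,1)$, and a trace parameter $\lambda\in[0,1]$. The target policy $\pi$ has transition matrix $P$ and mean reward vector $R$. The trajectory $(s_j,a_j,r_j)_{j\ge1}$ follows a behavior policy $\pi_0$ such that $\pi_0(a|s)>0$ whenever $\pi(a|s)>0$. The reward $r_j$ is a function of $(s_j,a_j)$.

Except in Section 4.1, the behavior chain is irreducible and aperiodic. Its stationary distribution is $\mu_0$, and $D_0=\mathrm{diag}(\mu_0)$. Since $\mu_0>0$, we may take the trajectory to be stationary when proving almost sure statements. The feature matrix $\Phi$ has rows $\phi(s)^T$ and full column rank $p$. We write $\hat V_\theta=\Phi\theta$, $C=\Phi^TD_0\Phi$ and $\Pi_0=\Phi C^{-1}\Phi^TD_0$.

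**Targets with traces.** Following Geist and Scherrer (2013), let
$$\phi_j=\phi(s_j),\quad \rho_j=\frac{\pi(a_j|s_j)}{\pi_0(a_j|s_j)},\quad \Delta\phi_j=\phi_j-\gamma\rho_j\phi_{j+1},\quad \tilde\rho_j^{k-1}=(\gamma\lambda)^{k-j}\rho_j\cdots\rho_{k-1}.$$
The target of sample $j$ at step $i$, and its gradient in $\xi$, are
$$\hat T^\lambda_{j,i}\hat V_\xi=\phi_j^T\xi+\sum_{k=j}^i\tilde\rho_j^{k-1}(\rho_kr_k-\Delta\phi_k^T\xi),\qquad g_{j,i}=\phi_j-\sum_{k=j}^i\tilde\rho_j^{k-1}\Delta\phi_k .$$
With the trace $z_j=\gamma\lambda\rho_{j-1}z_{j-1}+\phi_j$, $z_0=0$, put $A_i=\sum_{j\le i}z_j\Delta\phi_j^T$ and $b_i=\sum_{j\le i}z_j\rho_jr_j$. Yu (2010) proved that, almost surely,
$$\tfrac1iA_i\to A=\Phi^TD_0(I-\gamma P)(I-\gamma\lambda P)^{-1}\Phi,\qquad \tfrac1ib_i\to b=\Phi^TD_0(I-\gamma\lambda P)^{-1}R .$$
When $A$ is invertible, $\theta^*=A^{-1}b$ is the projected fixed point. Define
$$P_\lambda=(1-\lambda)\gamma P(I-\gamma\lambda P)^{-1},\qquad M=C^{-1}\Phi^TD_0P_\lambda\Phi=I-C^{-1}A .$$
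The matrix $P_\lambda$ is nonnegative and its rows sum to $\beta$. On-policy, its $\mu_0$-quadratic norm is at most $\beta$, so that $\mathrm{sr}(M)\le\beta$ (Tsitsiklis and Van Roy, 1997).

**Schedules.** A *schedule* is a family of integers $0\le\tau(i,j)<i$, for $1\le j\le i$, such that each iterate is eventually forgotten:
$$W_{ik}=\tfrac1i\,\#\{j\le i:\tau(i,j)=k\}\xrightarrow[i\to\infty]{}0\quad\text{for all }k. \tag{1}$$
Given $\theta_0$ and a positive definite matrix $N_0$, the associated algorithm is
$$\theta_i=\operatorname*{argmin}_{\omega\in\mathbb R^p}\ (\omega-\theta_0)^TN_0^{-1}(\omega-\theta_0)+\sum_{j=1}^i\Big(\hat T^\lambda_{j,i}\hat V_{\theta_{\tau(i,j)}}-\phi_j^T\omega\Big)^2. \tag{2}$$
The schedule $\tau(i,j)=j-1$ is FPKF(λ), and $\tau(i,j)=i-1$ is LSPE(λ). The usual recursion for LSPE(λ) centers the penalty at $\theta_{i-1}$, an $O(1/i)$ change of the iteration matrix that does not affect its stability.

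Let $N_i=(N_0^{-1}+\sum_{j\le i}\phi_j\phi_j^T)^{-1}$, so that $iN_i\to C^{-1}$ almost surely. When $A$ is invertible, the error $e_i=\theta_i-\theta^*$ satisfies
$$e_i=\sum_{j=1}^iN_i\phi_jg_{j,i}^T\,e_{\tau(i,j)}+u_i,\qquad u_i=N_i\big(N_0^{-1}e_0+b_i-A_i\theta^*\big). \tag{3}$$
The term $u_i$ does not depend on the schedule and tends to $0$ almost surely.

## 3. Schedules fixed in advance

In this section $\tau$ is deterministic. Random schedules independent of the trajectory are covered by conditioning. We would like to replace each matrix $N_i\phi_jg_{j,i}^T$ in Equation (3) by $M/i$. Two lemmata will justify this.

We use lower triangular matrices $X=(X_{ik})_{i,k\ge0}$ whose entries are scalars or $p\times p$ blocks. Let $\|X\|_i=\sum_k\|X_{ik}\|$ and $\|X\|=\sup_i\|X\|_i$; the latter norm is submultiplicative. For an interval $J$, let $X_J$ be $X$ with the entries outside $J\times J$ set to zero. Triangularity gives $(XY)_J=X_JY_J$.

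If $X$ is strictly lower triangular, forward substitution defines $G(X)=(I-X)^{-1}$. We call $X$ *stable* if $\|G(X)\|<\infty$. By uniform boundedness, this means that $x=Xx+u$ has a bounded solution for every bounded $u$.

**Lemma 1.** *Let $X$ be strictly lower triangular, with $\|X\|<\infty$.*

1. *$G(X_J)$ equals $G(X)$ on $J\times J$ and the identity elsewhere.*
2. *For any $n$, $X$ is stable iff $X_{[n,\infty)}$ is stable.*
3. *If $X$ is scalar, the block matrix $X\otimes M=(X_{ik}M)$ is stable iff $\zeta X$ is stable for every eigenvalue $\zeta$ of $M$.*

*Proof.* The first point follows from $(XY)_J=X_JY_J$. For the second, split the indices at $n$. The inverse of $I-X$ has diagonal blocks $G_1$ (a finite matrix) and $G_2$, and lower block $G_2X_{21}G_1$. For the third, necessity follows by taking inputs along an eigenvector. Sufficiency follows by triangularizing $M$ over $\mathbb C$ and solving one coordinate at a time. ∎

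For use in Section 5, we allow deterministic weights $0\le w_{ij}\le2\sqrt{i/j}$. Define, with row $0$ equal to zero,
$$H_{ik}=\sum_{j:\,\tau(i,j)=k}w_{ij}\,N_i\phi_jg_{j,i}^T,\qquad \bar H_{ik}=\frac1i\sum_{j:\,\tau(i,j)=k}w_{ij}\,M,\qquad F=H-\bar H .$$
The fluctuation $F$ is not small. For FPKF(λ), each of its entries contains a single sample, so nothing averages out in $\|F\|_i$. The next lemma, proved in Appendix A, shows that a product containing $F$ *twice* is small.

**Lemma 2.** *There is a constant $d$ such that $\limsup_i\|F\|_i\le d$ almost surely. Moreover, let $J_n\subset[n,\infty)$ be deterministic intervals and $U_n$ deterministic lower triangular matrices with $\sup_n\|U_n\|<\infty$. Then $\|F_{J_n}U_nF_{J_n}\|\to0$ in probability.*

**Proposition 1.** *If $\bar H$ is stable, then $H$ is almost surely stable. Otherwise, $H$ is almost surely unstable.*

*Proof.* We have $\|\bar H\|\le4\|M\|$, so $\|H\|<\infty$ almost surely. For an interval $J$, write $\bar G=G(\bar H_J)$ and $G=G(H_J)$.

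Suppose that $\bar H$ is stable and take $J=[n,\infty)$. By Lemmata 1 and 2, $\|(\bar GF_J)^2\|\to0$ in probability as $n\to\infty$. Almost surely, this norm is therefore below $1$ for some $n$. Since $I-H_J=(I-\bar H_J)(I-\bar GF_J)$, the matrix
$$G=(I+\bar GF_J)\big(I-(\bar GF_J)^2\big)^{-1}\bar G$$
then has finite norm, and $H$ is stable.

Suppose now that $\bar H$ is unstable. Fix an integer $\Gamma\ge1$ and let $\Gamma'=\Gamma+\Gamma^2(d+3)$. For each $n$, let $J=[n,n']$ be the shortest interval starting at $n$ with $\|\bar G\|\ge\Gamma'$; it exists by Lemma 1. All rows of $\bar G$ other than row $n'$ have sum below $\Gamma'$. The identity $\bar G=I+\bar H_J\bar G$ bounds row $n'$ by $1+\|\bar H\|\Gamma'$. Hence Lemma 2 applies with $U_n=\bar G$.

The identities $G=\bar G+GF_J\bar G=\bar G+\bar GF_JG$ give
$$\bar G=G-GF_JG+G(F_J\bar GF_J)G .$$
On the event $\|G(H)\|\le\Gamma$ we have $\|G\|\le\Gamma$, and so $\|F_J\|+\|F_J\bar GF_J\|\ge d+3$ for every $n$. The probability of this last inequality tends to $0$. The event is thus null for every $\Gamma$. ∎

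### 3.1 A spectral criterion

With $W$ as in Equation (1) and its row $0$ equal to zero, define the *stability region* of a schedule by
$$\Omega(\tau)=\{\zeta\in\mathbb C:\ \zeta W\text{ is stable}\}.$$
It is determined by a scalar deterministic recursion, of the kind introduced by Mann (1953), and does not depend on the decision process.

An unstable recursion may converge by accident, for instance if it starts at its fixed point and sees no noise. To obtain an exact statement, we allow a perturbation $\eta_i$ to be added to $\theta_i$ after each step $i\ge1$.

**Theorem 1.** *Let $\tau$ be a fixed schedule.*

*(a) If all eigenvalues of $M$ lie in $\Omega(\tau)$, then $A$ is invertible and, with probability 1, $\theta_i\to\theta^*$ for all $\theta_0$ and all perturbations $\eta_i\to0$, including $\eta=0$.*

*(b) Otherwise, with probability 1, for every $\theta_0$ some perturbation $\eta_i\to0$ makes $(\theta_i)$ unbounded.*

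*Proof.* Take $w_{ij}=1$, so that $\bar H=W\otimes M$. By Lemma 1 and Proposition 1, $H$ is almost surely stable in case (a) and almost surely unstable in case (b).

(a) By Equation (1), a bounded solution of $x=Wx+\mathbf 1$ would satisfy $\liminf x_i\ge\liminf x_i+1$. So $1\notin\Omega(\tau)$, and $A=C(I-M)$ is invertible. Equation (3) becomes $(I-H)e=u+\eta$, whose right side lies in the space $c_0$ of vanishing sequences.

The variables $t_j=\sum_{k\ge j}\tilde\rho_j^{k-1}$ are stationary and ergodic, with mean $1/(1-\gamma\lambda)$, and $\|g_{j,i}\|\le c\,t_j$. For all $k$ and $T$, and $i$ large,
$$\|H_{ik}\|\le c'\Big(TW_{ik}+\frac1i\sum_{j\le i}t_j\mathbf 1_{t_j>T}\Big).$$
Letting $i$ and then $T$ grow shows that each column of $H$ tends to $0$. Thus $I-H$ is a bounded operator on $c_0$. Its bidual is the same matrix acting on bounded sequences, which is invertible by stability. An operator is invertible when its bidual is, so $e\in c_0$.

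(b) The perturbed and unperturbed iterates differ by $G(H)\eta$. Since $H_{[1,\infty)}$ is unstable, uniform boundedness gives $\eta\in c_0$ for which this difference is unbounded. One of the two runs is then unbounded. ∎

Since $\|W\|=1$, every stability region contains the open unit disc. For LSPE(λ) the scalar recursion is $x_i=\zeta x_{i-1}+u_i$, and the region is exactly that disc. Staleness that is fixed in advance therefore never destroys stability.

**Corollary 1.** *If $\mathrm{sr}(M)<1$, in particular in the on-policy case, every fixed schedule converges almost surely to $\theta^*$.*

No bound on the delays or on the variance of the traces is required.

### 3.2 Off-policy FPKF(λ)

For $\tau(i,j)=j-1$, Equation (2) is the recursion of Geist and Scherrer (2013):
$$Z_i=\gamma\lambda\rho_{i-1}Z_{i-1}+\phi_i\theta_{i-1}^T,\qquad \theta_i=\theta_{i-1}+N_i(z_i\rho_ir_i-Z_i\Delta\phi_i).$$

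**Corollary 2.** *The stability region of FPKF(λ) is $\{\mathrm{Re}\,\zeta<1\}$. In particular, FPKF(λ) converges almost surely to $\theta^*$ if all eigenvalues of $M$ have real part below $1$.*

*Proof.* With $m_i=\frac1i\sum_{k<i}x_k$, the recursion $x_i=\zeta m_i+u_i$ becomes
$$m_{i+1}=\Big(1+\frac{\zeta-1}{i+1}\Big)m_i+\frac{u_i}{i+1}.$$
If $\mathrm{Re}\,\zeta<1$, the bracket eventually has modulus at most $1-c/(i+1)$ for some $c>0$, so bounded inputs give bounded solutions. Otherwise its modulus is at least $1$, and suitable inputs of modulus $1$ give $|m_{i+1}|\ge|m_i|+1/(i+1)$. ∎

The scalar fact used here is a form of Mercer's theorem on Cesàro means (Hardy, 1949). Gradient methods with off-policy traces have been analyzed by Yu (2017), Liu et al. (2025) and Mahadevan et al. (2026). Their updates depend on the current iterate and on a noise process that does not involve the iterates. The trace $Z_i$ contains all past iterates, so FPKF(λ) is not of that form.

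Geist and Scherrer conjectured that FPKF(λ) and LSPE(λ) have the same asymptotic behavior. Corollary 2 proves this whenever LSPE(λ) is stable. Outside that case the conjecture fails, for every $\gamma$ and every $\lambda<1$.

To see it, take two states with features $1$ and $-2/\beta$, zero rewards, and actions that choose the next state. The target policy always chooses the second state, and the behavior policy does so with probability $\varepsilon$. Then $P_\lambda\Phi=-2\cdot\mathbf 1$ and $M\to-2$ as $\varepsilon\to0$. For small $\varepsilon$, FPKF(λ) converges. Their LSPE(λ) recursion is $\theta_i=(1-N_iA_i)\theta_{i-1}$, whose factors tend to $M<-1$. A factor can vanish only for countably many values of $N_0$. For the other values, LSPE(λ) diverges almost surely from any $\theta_0\neq0$. Wu et al. (2025) describe a similar gap between expected TD and fitted iteration.

## 4. Schedules that depend on the data

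We now let $\tau$ depend on the trajectory, and restrict attention to on-policy learning, where all fixed schedules converge.

### 4.1 Refreshing a state at each visit

A natural rule is to recompute, at each visit to a state, the targets of all samples from that state. This rule can diverge.

Take a deterministic cycle on three states, zero rewards and $\lambda=0$. The features are unit vectors of $\mathbb R^2$ with mutual inner products $-1/2$. Use $\tau=0$ up to some step $n$. For $i>n$, set $\tau(i,j)=i-1$ if $s_j=s_i$ and $\tau(i,j)=\tau(i-1,j)$ otherwise.

Let $y_i$ be the common target of the samples from $s_i$ at step $i$. Since $C=I/2$,
$$\theta_i=\frac23\sum_{l=0}^2\big(\phi_{i-l}+O(1/i)\big)y_{i-l}+O(1/i).$$
For $i\ge n$ we have $y_{i+1}=\gamma\phi_{i+2}^T\theta_i$, and $\phi_{i+2}=\phi_{i-1}$. Hence $x_i=(-1)^{i-n}y_i$ satisfies
$$x_{i+1}=\frac\gamma3\,(x_i+2x_{i-1}+x_{i-2}),$$
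up to $O(1/i)$ errors in the coefficients and an additive $O(1/i)$ term. The choice $\theta_0=-\phi_n$ gives $(x_{n-2},x_{n-1},x_n)=(\gamma/2,\gamma,\gamma/2)$. If $\gamma>3/4$ and $n$ is large, induction gives $x_{i+1}\ge\kappa\min(x_i,x_{i-1},x_{i-2})$ for some $\kappa>1$. The iterates grow exponentially.

Here the clock reveals the state, so the example also shows that Theorem 1 needs aperiodicity.

### 4.2 The worst-case threshold

The value $3/4$ cannot be lowered. For a matrix $Q$, let $|Q|$ be its entrywise absolute value, and define
$$\Lambda_p=\sup\{\mathrm{sr}(|Q|):\ Q\text{ a real orthogonal projection matrix of rank }p,\text{ of any size}\}.$$
By a formula of Chalmers and Lewicki (2009), $\Lambda_p$ is the largest absolute projection constant of a real normed space of dimension $p$. One has $\Lambda_1=1$, $\Lambda_2=4/3$ and $\Lambda_3=(1+\sqrt5)/2$ (Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2023). The Frobenius norm gives $\Lambda_p\le\sqrt p$. The following theorem is proved in Appendix B.

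**Theorem 2.** *Consider on-policy learning with $p$ features and given $\gamma$, $\lambda$.*

*(a) If $\beta\Lambda_p<1$, then on every problem, with probability 1, $\theta_i\to\theta^*$ for all schedules simultaneously. Aperiodicity is not needed.*

*(b) If $\beta\Lambda_p>1$, there is a problem with the following property. For every $\theta_0\ne0$ and $\alpha>0$, some schedule with bounded delays, using only the data observed so far, makes $(\theta_i)$ unbounded with probability at least $1-\alpha$.*

The role of absolute values in asynchronous iteration goes back to Chazan and Miranker (1969), and we adapt their argument. Their adversary chooses a delay for each entry of the matrix. Ours chooses a single past parameter for each sample.

For $p\ge2$, the condition in (a) reads $\lambda>(\gamma\Lambda_p-1)/(\gamma(\Lambda_p-1))$, which is $\lambda>4-3/\gamma$ for two features. Long enough traces thus protect against any prioritization of the refreshes.

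## 5. Schedules with a budget

We stay in the on-policy case, with $\lambda<1$. Say that the target of sample $j$ is *computed* at step $i$ if $j=i$ or $\tau(i,j)\ne\tau(i-1,j)$. Extending a return with an unchanged parameter is not counted. Let $m_i$ be the number of computations up to step $i$. The schedule has *budget* $K\ge1$ if $\limsup m_i/i\le K$.

FPKF(λ) has budget $1$. LSPE(λ) has no finite budget, although linearity lets it perform its recomputations implicitly. The budget measures the work needed when targets are stored explicitly.

### 5.1 Refreshing the oldest targets first

Algorithm 1 spends a budget $K$ in the simplest way. It is a fixed schedule with $\tau(i,j)\ge j-1$, and it is FPKF(λ) when $K=1$.

> **Algorithm 1: Oldest-first(λ, K)**
>
> Initialize $\theta_0$, $N_0$ and an empty queue. For $i=1,2,\dots$:
>
> 1. Observe transition $i$.
> 2. Remove $\lfloor Ki\rfloor-\lfloor K(i-1)\rfloor-1$ samples from the front of the queue, or all of them if there are fewer.
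> 3. Compute their targets and that of sample $i$ with $\theta_{i-1}$, and append these samples to the queue.
> 4. Obtain $\theta_i$ from Equation (2).

### 5.2 The optimal exponent

Define
$$h_K(a)=K\int_{1-1/K}^1x^{-a}\,dx .$$
This function of $a$ increases continuously from $h_K(0)=1$ to infinity; for $K=1$ it equals $1/(1-a)$. Let $a^*$ be the solution of $\beta\,h_K(a^*)=1$. The following theorem is proved in Appendix C.

**Theorem 3.** *(a) On every on-policy problem, for every $a\in(0,1/2]$ with $a<a^*$, Algorithm 1 satisfies*
$$\|\theta_i-\theta^*\|=O\big(i^{-a}\sqrt{\log\log i}\big)\quad\text{almost surely.}$$

*(b) There are an on-policy problem and an initial parameter for which every schedule of budget $K$, fixed or not, satisfies $i^a\|\theta_i-\theta^*\|\to\infty$ for all $a>a^*$.*

*(c) If $\beta<1/2$, then $a^*>1/2$ for every $K$. If $\beta\ge1/2$, then $a^*-1/2$ has the sign of $K-K^*$, where*
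$$K^*=\frac1{4\beta(1-\beta)}=\frac{(1-\gamma\lambda)^2}{4\gamma(1-\gamma)(1-\lambda)} .$$

Above $K^*$, a bounded number of computations per sample gives the usual rate of LSTD(λ). Below it, no priority rule improves the worst-case exponent of Algorithm 1. For $\gamma=0.95$, we get $K^*\approx5.26$ without traces and $K^*\approx1.11$ with $\lambda=0.9$.

For FPKF(λ), the exponent is $a^*=(1-\gamma)/(1-\gamma\lambda)$. At $\lambda=0$ this is the familiar slowdown caused by $1/i$ step sizes (Szepesvári, 1997; Devraj and Meyn, 2017). The Garnet experiments of Geist and Scherrer use $\gamma=0.95$ and $\lambda\in\{0,0.4,0.7,0.9,1\}$. The first four values give $a^*\approx0.05$, $0.08$, $0.15$ and $0.34$, and $a^*$ exceeds $1/2$ only for $\lambda>2-1/\gamma\approx0.947$. This agrees with their observation that on-policy FPKF(λ) is competitive only at $\lambda=1$.

## 6. Conclusion and Future Work

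We have studied the least-squares pattern in which each sample bootstraps from its own past parameter. A schedule fixed in advance is stable exactly when its averaged recursion is, which settles the case of FPKF(λ). A data-dependent schedule can diverge on-policy, with worst-case threshold $\beta=1/\Lambda_p$. Under a budget, refreshing the oldest targets first gives the best worst-case exponent up to $1/2$.

Several questions remain. We have not treated the boundary $\beta\Lambda_p=1$, nor the logarithmic factors at $K=K^*$. The schedule in Theorem 2(b) may recompute a target with an iterate other than the latest one. For rules that always use the latest iterate, we have shown sharpness only for $p=2$ and $\lambda=0$, on the cycle of Section 4.1. Finally, Theorem 3 concerns equally weighted regressions, and giving more weight to fresh targets leads to a different problem.

## References

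Adibi, A., et al. (2024). Stochastic approximation with delayed updates: finite-time rates under Markovian sampling. In *AISTATS*.

Chalmers, B. L. and Lewicki, G. (2009). Three-dimensional subspace of $\ell_\infty^{(5)}$ with maximal projection constant. *Journal of Functional Analysis*, 257.

Chalmers, B. L. and Lewicki, G. (2010). A proof of the Grünbaum conjecture. *Studia Mathematica*, 200.

Chazan, D. and Miranker, W. (1969). Chaotic relaxation. *Linear Algebra and its Applications*, 2, 199–222.

Choi, D. and Van Roy, B. (2006). A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. *Discrete Event Dynamic Systems*, 16, 207–239.

Daley, B. and Amato, C. (2019). Reconciling λ-returns with experience replay. In *NeurIPS*.

Deręgowska, B. and Lewandowska, B. (2023). A simple proof of the Grünbaum conjecture. *Journal of Functional Analysis*, 285.

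Devraj, A. M. and Meyn, S. (2017). Zap Q-learning. In *NIPS*.

Fellows, M., Smith, M., and Whiteson, S. (2023). Why target networks stabilise temporal difference methods. In *ICML*.

Geist, M. and Scherrer, B. (2013). Off-policy learning with eligibility traces: a survey. arXiv:1304.3999. Published in *JMLR*, 15, 289–333, 2014.

Hardy, G. H. (1949). *Divergent Series*. Clarendon Press.

Liu, S., Chen, S., and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 26.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Mann, W. R. (1953). Mean value methods in iteration. *Proceedings of the AMS*, 4, 506–510.

Moga, A. C. and Dubois, M. (1996). Performance of asynchronous linear iterations with random delays. In *International Parallel Processing Symposium*.

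Nedić, A. and Bertsekas, D. P. (2003). Least squares policy evaluation algorithms with linear function approximation. *Discrete Event Dynamic Systems*, 13, 79–110.

Schrittwieser, J., et al. (2021). Online and offline reinforcement learning by planning with a learned model. In *NeurIPS*.

Szepesvári, C. (1997). The asymptotic convergence-rate of Q-learning. In *NIPS*.

Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 674–690.

Wu, Z., Greenwald, A., and Parr, R. (2025). A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning. In *NeurIPS*.

Yu, H. (2010). Convergence of least squares temporal difference methods under general conditions. In *ICML*.

Yu, H. (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

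## Appendix A. Proof of Lemma 2

We need a moment bound of a standard kind.

**Lemma 3.** *Let $(Y_t)$ be a stationary, irreducible and aperiodic finite Markov chain, and let $f_1,\dots,f_8$ be functions with stationary mean zero. There is a constant $c$ such that, for all nonnegative sequences $x^1,\dots,x^8$,*
$$\sum_{t_1,\dots,t_8}\Big|E\prod_{q=1}^8f_q(Y_{t_q})\Big|\prod_{q=1}^8x^q_{t_q}\le c\prod_{q=1}^8\|x^q\|_2 .$$

*Proof.* It suffices to treat each ordering of the times, say $t_1\le\dots\le t_8$. Let $\nu$ be the stationary law. The $n$-step transition matrix is $\mathbf 1\nu^T+S_n$, with $\|S_n\|\le c\,\sigma^n$ for some $\sigma\in(0,1)$ and all $n\ge0$.

Insert this decomposition at the seven gaps between the times, and expand. Each term factorizes at the gaps where $\mathbf 1\nu^T$ is chosen, which splits $\{1,\dots,8\}$ into intervals. An interval $\{q\}$ contributes $\nu^Tf_q=0$. An interval $\{q,\dots,q'\}$ with $q'>q$ contributes at most $c\,\sigma^{t_{q'}-t_q}$ in modulus.

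Drop the order constraints between different intervals. Within one interval, fix the gaps and sum over $t_q$. Cauchy–Schwarz on two of the sequences, and $\|x\|_\infty\le\|x\|_2$ on the others, bound the sum by the product of their norms. The remaining sums over the gaps are geometric. ∎

We now prove Lemma 2 in two steps. We first truncate the traces, and then bound the product of truncated matrices.

**Truncation.** For $L\ge0$, let $t_j^L=\sum_{k\ge j+L}\tilde\rho_j^{k-1}$. This sequence is stationary and ergodic, with mean $(\gamma\lambda)^L/(1-\gamma\lambda)$. The ergodic theorem and summation by parts give, for $x\in(0,1]$,
$$\frac1i\sum_{j\le xi}\sqrt{i/j}\;t_j^L\longrightarrow2\sqrt x\,\frac{(\gamma\lambda)^L}{1-\gamma\lambda}\quad\text{almost surely.} \tag{4}$$
Since $\|g_{j,i}\|\le c\,t_j^0$ and $iN_i\to C^{-1}$, the first claim of the lemma follows.

Fix $L\ge1$ and let $X_j=C^{-1}\phi_jg_{j,j+L-1}^T$. It is a function of $Y_j=(s_j,a_j,\dots,s_{j+L})$, which is an irreducible aperiodic chain on the paths of positive probability. We have $\|X_j\|\le c\,t_j^0$ and
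$$EX_j=I-C^{-1}\Phi^TD_0\sum_{l<L}(\gamma\lambda P)^l(I-\gamma P)\Phi=M+O\big((\gamma\lambda)^L\big).$$
Put $w'_{ij}=w_{ij}\mathbf 1_{j>i/L}\le2\sqrt L$ and
$$F'_{ik}=\frac1i\sum_{j:\,\tau(i,j)=k}w'_{ij}\,(X_j-EX_j).$$
Then $\|F-F'\|_i$ is at most
$$\frac1i\sum_{j\le i}w_{ij}\big\|iN_i\phi_jg_{j,i}^T-X_j\big\|+4\|EX_1-M\|+\frac1i\sum_{j\le i/L}w_{ij}\|X_j-EX_j\| .$$
In the first sum, the last $L-1$ indices contribute $O(1/i)$ for fixed $L$. For the other indices, the norm is at most $c\,t_j^L+c\,\|iN_i-C^{-1}\|\,t_j^0$. Equation (4) now gives, almost surely and with $c$ independent of $L$,
$$\limsup_i\|F-F'\|_i\le\varepsilon_L=c\big((\gamma\lambda)^L+L^{-1/2}\big).$$
With $\Gamma=\sup_n\|U_n\|$, it follows that, almost surely,
$$\limsup_n\big\|F_{J_n}U_nF_{J_n}-F'_{J_n}U_nF'_{J_n}\big\|\le\Gamma\varepsilon_L(2d+\varepsilon_L). \tag{5}$$

**The truncated product.** Let $U$ be deterministic and lower triangular, with $\|U\|\le\Gamma$. We claim that
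$$E\,\|F'UF'\|_i^4\le c_L\,\Gamma^4\,i^{-8/5}, \tag{6}$$
where $c_L$ depends neither on $U$ nor on $i$.

Fix $i$. Each scalar entry of the block $(F'UF')_{im}$, seen as a sequence in $m$, is a sum of $p^2$ sequences of the form
$$S=\frac1i\sum_{j,l\le i}f(Y_j)f'(Y_l)\,v_{jl},\qquad v_{jl}=w'_{ij}\sum_{k=l}^{\tau(i,j)}\tilde U_{\tau(i,j),k}\,\frac{w'_{kl}}k\,\delta_{\tau(k,l)} .$$
Here $f$ and $f'$ have mean zero, $\tilde U$ collects one scalar entry from each block of $U$, and $\delta_m$ is the $m$-th unit sequence. The vectors $v_{jl}$ are deterministic.

We use the Hilbert norm $\|x\|_{\mathcal H}^2=\sum_m(1+m)^{6/5}x_m^2$. Cauchy–Schwarz gives $\|x\|_1\le c\|x\|_{\mathcal H}$. Since $\tau(k,l)<k$, we have $\|\delta_{\tau(k,l)}\|_{\mathcal H}\le k^{3/5}$. Whatever the schedule,
$$\|v_{jl}\|_{\mathcal H}\le4L\Gamma\,l^{-2/5}.$$
Expand $\|S\|_{\mathcal H}^4$ and bound the inner products of the $v_{jl}$ by products of norms. Then apply Lemma 3 with four sequences equal to $1$ and four equal to $l^{-2/5}$, all restricted to $[1,i]$. This yields
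$$E\|S\|_{\mathcal H}^4\le c_L\Gamma^4\,i^{-4}\cdot i^2\cdot\Big(\sum_{l\le i}l^{-4/5}\Big)^2\le c'_L\Gamma^4\,i^{-8/5},$$
which proves Equation (6).

Finally, $F'_{J_n}U_nF'_{J_n}=(F'U_nF')_{J_n}$. The fourth moment of its norm is at most $c_L\Gamma^4\sum_{i\ge n}i^{-8/5}$, which tends to $0$. Combining this with Equation (5) and letting $L\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 2 (data-dependent schedules)

In the on-policy case, telescoping gives
$$g_{j,i}=(1-\lambda)\gamma\sum_{k=j}^i(\gamma\lambda)^{k-j}\phi_{k+1}+(\gamma\lambda)^{i+1-j}\phi_{i+1}. \tag{7}$$

**Convergence.** The matrix $Q=D_0^{1/2}\Pi_0D_0^{-1/2}$ is an orthogonal projection of rank $p$, and $|Q|$ is symmetric. The $\mu_0$-quadratic norm of $|\Pi_0|$ is therefore $\mathrm{sr}(|Q|)\le\Lambda_p$. Hence $\mathrm{sr}(|\Pi_0|P_\lambda)\le\beta\Lambda_p$.

Choose $\kappa\in(\beta\Lambda_p,1)$. The vector $v=(\kappa I-|\Pi_0|P_\lambda)^{-1}\mathbf 1$ is positive and satisfies $|\Pi_0|P_\lambda v\le\kappa v$. Consider the norm $\|x\|_v=\max_s|\phi(s)^Tx|/v(s)$ and its dual norm $\|\cdot\|_*$. By Equation (3), for any schedule,
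$$\|e_i\|_v\le\max_s\sum_{j\le i}c_{ij}(s)\,\|e_{\tau(i,j)}\|_v+\|u_i\|_v,\qquad c_{ij}(s)=\frac{|\phi(s)^TN_i\phi_j|\,\|g_{j,i}\|_*}{v(s)} .$$
Equation (7) gives
$$\|g_{j,i}\|_*\le(1-\lambda)\gamma\sum_{l\ge0}(\gamma\lambda)^lv(s_{j+l+1})+(\gamma\lambda)^{i+1-j}\max_sv(s).$$
The first term is stationary, with conditional mean $(P_\lambda v)(s_j)$ given $s_j$. The second has a bounded sum over $j$. Recall that $\Pi_0(s,s')=\phi(s)^TC^{-1}\phi(s')\mu_0(s')$. On an almost sure event that does not depend on the schedule, the ergodic theorem gives
$$\max_jc_{ij}(s)=O(1/i),\qquad \limsup_i\sum_{j\le i}c_{ij}(s)\le\frac{(|\Pi_0|P_\lambda v)(s)}{v(s)}\le\kappa .$$
The second bound implies that $(e_i)$ is bounded. By the first bound and Equation (1), for any fixed $n$ the samples with $\tau(i,j)\le n$ contribute $o(1)$. Hence $\limsup\|e_i\|_v\le\kappa\limsup\|e_i\|_v$, and $e_i\to0$. The ergodic theorem and the result of Yu (2010) require only irreducibility.

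**The divergent problem.** Choose a projection $Q=\Phi\Phi^T$, with $\Phi^T\Phi=I$, such that $\beta\,\mathrm{sr}(|Q|)>1$. Its size exceeds $p$, so after a small rotation we may assume that it has no zero entry. Replace $\Phi$ by the two stacked blocks $\Phi/\sqrt2$ and $-\Phi/\sqrt2$. This preserves these properties and makes the columns sum to zero.

Let $n_S$ be the number of rows. Take one action, zero rewards, and $P=(1-\varepsilon)I+\frac{\varepsilon}{n_S}\mathbf 1\mathbf 1^T$. Then $\mu_0$ is uniform and $P\Phi=(1-\varepsilon)\Phi$. So $P_\lambda\Phi=\beta'\Phi$, where $\beta'<\beta$ tends to $\beta$ as $\varepsilon\to0$. Fix $\varepsilon>0$ with $\kappa=\beta'\,\mathrm{sr}(|Q|)>1$.

Let $\ell>0$ be a Perron vector of $|Q|$, and use the norm $\|x\|_\ell=\sum_s\ell_s|\phi(s)^Tx|$. Note that $\beta'\|\phi(s)\|_\ell=\kappa\ell_s$. Put $\Gamma=2\kappa/(1-\beta')$, and choose $\delta>0$ with $\delta\Gamma\le\kappa$ and $\kappa'=\kappa-2n_S\delta\Gamma>1$.

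Suppose that at step $i$ all samples from state $s$ use the same parameter $\xi(s)$. By Equation (7) and the ergodic theorem, the matrix multiplying $\xi(s)$ in $\theta_i$ tends almost surely to $\beta'\phi(s)\phi(s)^T$. For $n$ large, with probability at least $1-\alpha$, we thus have for all $i\ge n$ and all choices of $\xi$
$$\Big\|\theta_i-\beta'\sum_s\phi(s)\phi(s)^T\xi(s)\Big\|_\ell\le\delta\max\big(\|\theta_0\|_\ell,\ \max_s\|\xi(s)\|_\ell\big). \tag{8}$$
We work on this event.

**The divergent schedule.** Use $\tau=0$ up to step $n$, and set $\Theta=\{\theta_0,\theta_n\}$. Then proceed in rounds of $2n_S$ steps, with one step for each state $t$ and each sign. In step $(t,\pm)$, let $\xi(s)$ maximize $\pm Q_{ts}\,\phi(s)^Tx$ over $x\in\Theta$, and call the result $\theta^{t,\pm}$. The set $\Theta'$ of these iterates replaces $\Theta$ for the next round. After the first round, all delays are at most $4n_S$.

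Define
$$o_s(\Theta)=\max_{x,y\in\Theta}\phi(s)^T(x-y),\qquad o(\Theta)=\sum_s\ell_s\,o_s(\Theta),\qquad r(\Theta)=\max_{x\in\Theta\cup\{\theta_0\}}\|x\|_\ell .$$
We show by induction that $r(\Theta)\le\Gamma o(\Theta)$ and $o(\Theta')\ge\kappa'o(\Theta)$.

Initially, Equation (8) and $\delta\le(1-\beta')/2$ give $r(\Theta)=\|\theta_0\|_\ell$ and $o(\Theta)\ge(1-\beta'-\delta)\,r(\Theta)\ge r(\Theta)/\Gamma$. Now assume $r(\Theta)\le\Gamma o(\Theta)$. By Equation (8),
$$o(\Theta')\ge\sum_t\ell_t\,\phi(t)^T(\theta^{t,+}-\theta^{t,-})\ge\beta'\sum_{t,s}\ell_t|Q_{ts}|\,o_s(\Theta)-2n_S\delta\,r(\Theta)\ge\kappa'o(\Theta).$$
For any $x\in\Theta$, the sum in Equation (8) equals $\beta'x+\beta'\sum_s\phi(s)\phi(s)^T(\xi(s)-x)$. Each new iterate therefore has norm at most
$$(\beta'+\delta)\,r(\Theta)+\kappa\,o(\Theta)\le(\beta'\Gamma+2\kappa)\,o(\Theta)=\Gamma o(\Theta).$$
The same bound holds for $\theta_0$, so $r(\Theta')\le\Gamma o(\Theta')$. This completes the induction. The oscillation $o(\Theta)$ grows geometrically, and the iterates are unbounded. ∎

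## Appendix C. Proof of Theorem 3 (optimal exponent)

**The noise term.** We first check the standard estimate $u_i=O(\sqrt{\log\log i/i})$. Let
$$\delta_j=r_j-\Delta\phi_j^T\theta^*,\qquad q=(I-\gamma\lambda P)^{-1}\big(R-(I-\gamma P)\Phi\theta^*\big).$$
The variables $\epsilon_j=\delta_j+\gamma\lambda q(s_{j+1})-q(s_j)$ are bounded martingale differences, and
$$z_j\delta_j=z_j\epsilon_j+\big(z_jq(s_j)-z_{j+1}q(s_{j+1})\big)+\phi_{j+1}q(s_{j+1}).$$
On-policy traces are bounded, and the middle term telescopes. The last term has stationary mean $\Phi^TD_0q=b-A\theta^*=0$. By the Poisson equation, its sum is a martingale with bounded increments plus $O(1)$. The same is then true of $b_i-A_i\theta^*=\sum_{j\le i}z_j\delta_j$. Such martingales are $O(\sqrt{i\log\log i})$ almost surely, which gives the estimate.

**Part (a).** Let $\omega_i=(i+3)^{-a}\sqrt{\log\log(i+3)}$ and $w_{ij}=\omega_{\tau(i,j)}/\omega_i$. Since $j-1\le\tau(i,j)<i$ and $a\le1/2$,
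$$w_{ij}\le\Big(\frac{i+3}{\tau(i,j)+3}\Big)^a\le2\sqrt{i/j}.$$
Number the computations chronologically. For Algorithm 1, $m_i=Ki+O(1)$, and computation $m$ uses an iterate of index $m/K+O(1)$. By induction, the queue at step $i$ holds the last $i$ computations. A Riemann sum, improper when $K=1$ and $\tau(i,j)=j-1$, gives
$$\limsup_i\frac1i\sum_{j\le i}w_{ij}\le\int_{K-1}^K(x/K)^{-a}\,dx=h_K(a)<\frac1\beta .$$
All eigenvalues of $M$ have modulus at most $\beta$. By Lemma 1 and a Neumann series, the matrix $\bar H$ built with these weights is stable. By Proposition 1, so is $H$, almost surely. Dividing Equation (3) by $\omega_i$ shows that the sequence $(e_i/\omega_i)$ is the image by $G(H)$ of the bounded sequence $(u_i/\omega_i)$. Hence $e_i=O(\omega_i)$.

**Part (b).** Take one state, $\phi=1$, zero reward and $\theta_0=1$, so that $\theta^*=0$. Here
$$g_{j,i}=1-(1-\gamma)\sum_{l=0}^{i-j}(\gamma\lambda)^l\ge\beta .$$
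All iterates are thus positive, and
$$\theta_i\ge\frac{\beta}{i+N_0^{-1}}\sum_{j\le i}\theta_{\tau(i,j)} .$$
Fix $a>a^*$, with $a<1$ if $K=1$, and let $K_i=(m_i+1)/i$. The quantity $h_K(a)$ is continuous and decreasing in $K$, and $\limsup K_i\le K$. So there is an $i_0$ such that
$$\frac{i}{i+N_0^{-1}}\,\beta\,h_{K_i}(a)\ge1\quad\text{for all }i\ge i_0 .$$
With $m_0=0$, choose $c>0$ such that $\theta_i\ge c\,(m_i+1)^{-a}$ for $i<i_0$. We extend this bound to all $i$ by induction.

If computation $m$ uses $\theta_k$, it takes place after step $k$. Hence $m\ge m_k+1$, and the induction hypothesis gives $\theta_k\ge c\,m^{-a}$. The $i$ targets in force at step $i$ come from distinct computations numbered at most $m_i$. Therefore
$$\theta_i\ge\frac{c\,\beta}{i+N_0^{-1}}\sum_{m=m_i-i+1}^{m_i}m^{-a}\ge\frac{c\,\beta}{i+N_0^{-1}}\int_{m_i+1-i}^{m_i+1}x^{-a}\,dx=c\,(m_i+1)^{-a}\,\frac{i\,\beta\,h_{K_i}(a)}{i+N_0^{-1}},$$
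which is at least $c\,(m_i+1)^{-a}$. Since $m_i=O(i)$, we obtain $\liminf i^a\theta_i>0$. This holds for $a$ arbitrarily close to $a^*$, and the claim follows.

**Part (c).** We have $h_K(1/2)=2/(1+\sqrt{1-1/K})$. So $a^*-1/2$ has the sign of $\sqrt{1-1/K}-(2\beta-1)$. This is positive if $\beta<1/2$. If $\beta\ge1/2$, squaring shows that it has the sign of $4\beta(1-\beta)-1/K$, which is that of $K-K^*$. ∎
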